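# Barren Plateaus and Traveling Gradients in Slimmable Controlled-Unitary Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entangled slimmable quantum neural networks (eSQNNs), introduced by Yun et al. for quantum federated learning, consist of controlled-unitary (CU) gates and are trained on the outputs of all their depths. They were conjectured to resist barren plateaus because CU gates can limit entanglement. We ask how deep such a network can be before its gradients vanish, and answer the question for a brickwork chain with Haar-random initialization and a linear loss. The answer depends on the input. For a product input in which every qubit is partly excited, the gradient of layer $\ell$ is exponentially small in $\ell$. If the data are instead padded with blank qubits, the gradient variance of layer $\ell$ is at least $c/\sqrt{\ell}$ in all but $O(\sqrt L)$ of the $L$ layers, with $c$ independent of the depth and the number of qubits. In this regime the loss variance is exactly of order $\sqrt L$, even though blocks of linear size are almost maximally entangled. The gradient is carried by a front of excitations, whose arrival time the multi-depth loss measures.

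**Index Terms**—Quantum Machine Learning, Barren Plateaus, Slimmable Neural Networks, East Model

## I. Introduction

### A. Background and Motivation

Randomly initialized quantum neural networks (QNNs) commonly have exponentially small gradients, a phenomenon known as a barren plateau [2]. Local measurements only postpone the problem. With Haar-random two-qubit gates, their gradients still decay exponentially in the depth [3].

Yun et al. [1] proposed a QNN that can be cut at any depth, so that a federated server can use whichever layers it decodes. Their eSQNN has two distinctive features: its trainable gates are CU gates, and its loss is summed over all depths. They conjectured that it withstands barren plateaus better than a network with fixed entangling gates, and attributed this to lower entanglement entropy. Their evidence comes from four qubits and three layers.

This leaves a natural question. *In a large, randomly initialized eSQNN, which layers receive a gradient, and what decides it?*

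### B. Analysis Concept

A CU gate does nothing when its control is $|0\rangle$. A run of blank qubits is therefore invaded only from one end, by a front that moves at some speed $v$. A readout qubit at distance $d$ shows $+1$ before the front arrives and nearly $0$ afterwards. The sum of its outputs over all depths is thus essentially the arrival time.

A gate at the front can change this time by a constant, however distant the readout is. At layer $\ell$ the front is spread over about $\sqrt\ell$ positions. We should expect $\sqrt\ell$ derivatives of size $1/\sqrt\ell$, and hence a squared gradient norm of $1/\sqrt\ell$.

Three tools turn this picture into theorems. A duality shows that the first-order effects of a gate on the different depths all have the same sign. A potential function bounds the quantum fluctuations of the front by a classical martingale. A decoupling inequality converts a spectral gap into local concentration without an exponential loss in the volume.

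### C. Contributions

- For padded inputs, we prove the lower bound $c/\sqrt\ell$ on the gradient variance of layer $\ell$, up to depths linear in the number of qubits (Theorem 1).
- We prove matching upper and lower bounds of order $\sqrt L$ on the loss variance (Theorems 1 and 2).
- For every input, we prove exponential concentration of local observables behind the front (Theorem 3). CU gates therefore do not prevent barren plateaus on dense inputs (Corollary 1).
- We show that the large gradients coexist with almost maximal entanglement, and that the fidelity regularizer of [1] is exponentially flat (Corollary 2).

### D. Organization

Sec. II reviews related work, and Sec. III defines the network. Sec. IV introduces the front and its dual. Sec. V states the results, and Sec. VI concludes. The lemmas and theorems are proved in the Appendix.

## II. Related Work

### A. Barren Plateaus

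Known ways to avoid barren plateaus include shallow circuits, small dynamical Lie algebras and restricted initializations [4], [5]. Non-unital noise also prevents concentration, but leaves only the last logarithmically many layers influential [6]. Sack et al. [7] use the entanglement of small subsystems as a warning sign of a plateau. The circuits studied here are unitary, have linear depth and an exponentially large Lie algebra, and are initialized uniformly over each gate group.

Upper bounds such as [3] rely on invariance under single-qubit unitaries. CU gates lack this invariance, so Theorem 3 needs a different argument.

### B. Fluctuations in Random Circuits

The closest result is that of Mele, Mele, McClean and O'Brien [8]. For Haar-random brickwork circuits on $n$ qubits, they show that an out-of-time-order correlator has variance $\Omega(n^{-1/2})$ when the operator front reaches the probe. They sum the contributions of single gates, as we do in Theorem 1. Their observable uses the inverse circuit, and they leave upper bounds open.

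We treat ordinary expectation values in a different ensemble, whose averaged front is not a random walk. We obtain a bound for each layer that does not deteriorate with system size, together with a matching upper bound on the variance.

Nahum, Vijay and Haah [9] argued heuristically that the mean position of an operator front fluctuates between circuits on the scale $t^{1/4}$. Theorems 1 and 2 establish this exponent for the multi-depth output of a CU circuit. The use of collisions to control such fluctuations comes from classical random walks in random environments [10].

### C. Classical and Quantum East Models

Haar-random CU circuits appear in Singh et al. [11], who observed that blank regions delay thermalization. Their first moment is a classical East model [11], [12]. Kos, Bertini and Prosen [12] name the treatment of several replicas as a further direction. Variances are two-replica quantities.

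We use the distinguished-particle argument of Aldous and Diaconis [13] and the linear duality of Peres and Sly [14]. In continuous time, the East front is known to have a speed and Gaussian fluctuations [15], [16]. Lemmas 1–4 supply the discrete-time estimates that we need. The short-product argument in Lemma 6 is a standard comparison technique, used for random circuits in [17].

## III. Architecture and Training of eSQNNs

**Architecture.** We take a brickwork wiring. Qubits are indexed by consecutive integers, and $\equiv$ denotes equality modulo 2. For each $k\equiv\ell$, layer $\ell\ge1$ contains the gate

$$
|0\rangle\langle0|_{k-1}\otimes I_k+|1\rangle\langle1|_{k-1}\otimes U_{k,\ell},\qquad U_{k,\ell}\in \mathrm U(2).
$$

We call it gate $(k,\ell)$. The state after $t$ layers is $\rho_t$.

**Multi-Depth Loss.** The readout is qubit $d\ge1$. The output at depth $t$ and the multi-depth output are

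$$
f_t=\operatorname{Tr}(Z_d\rho_t),\qquad F=\sum_{t=1}^L f_t .
$$

For a label $y=\pm1$, the linear loss $\sum_t(1-yf_t)/2$ is an affine function of $F$. For pure states, the inplace fidelity distillation (IPFD) regularizer of [1] adds the terms $1-|\langle\psi_L|\psi_t\rangle|^2$.

The chain is finite, but long enough that its ends play no role. Only the $2L+1$ qubits nearest to $d$ affect $F$, so the depth is linear in the number of relevant qubits.

**Initialization and Gradients.** The $U_{k,\ell}$ are independent and Haar distributed. For a gate $g$ and an axis $\nu\in\{x,y,z\}$, let $\partial_{g,\nu}$ be the derivative at $\theta=0$ along $U_g\mapsto e^{-i\theta\sigma^\nu/2}U_g$. These derivatives have mean zero by Haar invariance. The gradient variance of layer $\ell$ is

$$
\mathcal G_\ell(F)=\sum_{g\text{ in layer }\ell}\ \sum_\nu \mathbb E(\partial_{g,\nu}F)^2 .
$$

**Inputs.** An input is *padded* if every qubit $k\ge1$ is in the state $|0\rangle$. The data occupy the qubits $k\le0$ and may be mixed or entangled. The *weight* of a padded input is the probability that qubit $0$ is measured as $1$.

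An input is *$p$-dense* if it is a product state in which every qubit is measured as $1$ with probability at least $p>0$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## IV. Front Propagation in eSQNNs

### A. Averaged Dynamics

The Haar average of a CU gate measures the control and, on outcome $1$, replaces the target by $I/2$. Draw a bit string $X(0)$ from the diagonal of $\rho_0$, and take independent fair bits $\varepsilon_{k,\ell}$. Let gate $(k,\ell)$ act by

$$
X_k(\ell)=X_k(\ell-1)+\varepsilon_{k,\ell}X_{k-1}(\ell-1)\pmod 2 .
$$

This is a discrete-time East process. The diagonal of $\mathbb E\rho_t$ is the law of $X(t)$.

The averaged gates commute with conjugation by every $Z_k$. Hence $\mathbb E\rho_t$ commutes with $Z_k$ once qubit $k$ has served as a control. In particular, its marginals away from the ends are diagonal for $t\ge2$.

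The *front* $R(x)$ of a nonzero string is its rightmost $1$. It moves by at most one site per layer. We write

$$
A_k=\{\ell\ge1:\ \ell\equiv k,\ X_{k-1}(\ell-1)=1\},\qquad T_k=\min A_k .
$$

Thus $T_k$ is the first layer in which site $k$ can change. Let $\tau_m$ be the first time at which $X_m=1$ when the process starts from a single $1$ at site $0$. For that start, $T_{m+1}=\tau_m+1$.

We also need the fluctuation of one gate with target $k$. Group the strings with $x_{k-1}=1$ into *pairs* $y=\{x,x'\}$ that differ only at $k$, where $x_k=0$. The corresponding $2\times2$ block of the state has a trace $m_y$ and a Bloch vector $\mathbf b_y$ with $|\mathbf b_y|\le m_y$. After the gate, its diagonal entries are $m_y/2\pm\xi_y$. Here $\xi_y=\mathbf u\cdot\mathbf b_y/2$, where $\mathbf u$ is a uniform unit vector common to all pairs. For real coefficients $c_y$, it follows that

$$
\mathbb E\Big(\sum_y c_y\xi_y\Big)^2\le\frac1{12}\Big(\sum_y|c_y|m_y\Big)^2. \tag{1}
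$$

### B. Dual Process

Fix a site $j$ and a depth $t$, and extend the bits $\varepsilon_{k,\ell}$ to all $\ell\in\mathbb Z$. Let $Y(t)$ have a single $1$ at $j$. Run it backwards, with gate $(k,\ell)$ acting by

$$
Y_{k-1}(\ell-1)=Y_{k-1}(\ell)+\varepsilon_{k,\ell}Y_k(\ell)\pmod2 .
$$

This is an East process reflected in space and time. For $k\le j$, put

$$
B_k^t=\{\ell\le t:\ \ell\equiv k,\ Y_k(\ell)=1\},\qquad \beta_k^t=\max B_k^t .
$$

If $t\equiv j$, then $t-\beta_k^t$ has the law of $\tau_{j-k}$. Otherwise $B_k^t=B_k^{t-1}$. Consequently,

$$
\sum_{t\in\mathbb Z}\Pr(\beta_k^t=b)=2\qquad\text{for every }b\equiv k. \tag{2}
$$

The parity $\sum_{i\ge k}Y_i(\ell)X_i(\ell)$ is changed only by gates with target $k$. Therefore

$$
X_j(t)=\sum_{i\ge k}Y_i(0)X_i(0)+\sum_{\ell\in A_k\cap B_k^t}\varepsilon_{k,\ell}\pmod 2. \tag{3}
$$

Given $X(0)$, the set $A_k$ depends only on bits with target less than $k$. The set $B_k^t$ and the first sum depend only on bits with target greater than $k$. If $X(0)$ vanishes on $[k,j]$, averaging over the bits with target $k$ gives

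$$
\mathbb E(-1)^{X_j(t)}=\Pr(A_k\cap B_k^t=\emptyset)=\Pr(T_j>t). \tag{4}
$$

The last expression is the case $k=j$ of the middle one.

## V. Trainability Analysis

### A. Setup

We use four published results.

**Fact 1 (East Gap [13]).** On uniform bits $x_1,\dots,x_m$, with $x_0=1$ frozen, let $\Pi_k$ be the orthogonal projection that averages over $x_k$ when $x_{k-1}=1$. The kernel of $\sum_k(1-\Pi_k)$ consists of the constants, and its gap is bounded below uniformly in $m$.

**Fact 2 (Unitriangular Gap [18], [19]).** Let $\mathbb T$ be the group generated by the gates $\mathrm{CNOT}_{k-1\to k}$ on $m$ bits, that is, the unitriangular group over $\mathbb F_2$. The gap of $\frac12\sum_k(1-\mathrm{CNOT}_{k-1\to k})$ is bounded below uniformly in $m$ in the regular representation, and hence in every unitary representation.

**Fact 3 (Pauli Rotations [20]).** In the representation $(V\otimes\bar V)^{\otimes2}$, average $V=e^{i\theta P/2}$ over uniform $\theta\in(-\pi,\pi)$ and uniform nonidentity Pauli strings $P$. The resulting operator has norm at most $7/8$ on the orthogonal complement of the vectors invariant under all unitaries.

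**Fact 4 (Detectability Lemma [21]).** Suppose that each orthogonal projection $\Pi_k$ commutes with all but two of the others, and that $\sum_k(1-\Pi_k)$ has gap $\gamma$ above its kernel. Then their product, in any order, has norm at most $(1+\gamma/4)^{-1/2}$ on the orthogonal complement of that kernel.

### B. Trainability Analysis

The first four lemmas are classical. By the symmetry $(k,\ell)\mapsto(k+1,\ell+1)$, they apply from any starting time.

**Lemma 1 (Relaxation).** *Let $X(0)$ be any string with $X_a(0)=1$.*

1. *For every finite set $\Lambda$ of times, $\Pr(X_a(\ell)=0\text{ for all }\ell\in\Lambda)\le Ce^{-c|\Lambda|}$.*
2. *The law of $X(t)$ on $(a,a+m]$ is within $\ell^1$ distance $C2^{m/2}e^{-ct}$ of the uniform law.*

**Lemma 2 (Meeting Probability).** *Condition on a history of the sites below $k$, up to layer $a$, in which $X_{k-1}(a)=1$. Then for $b\ge a$,*

$$
\mathbb E\,2^{-|A_k\cap(a,b)|}\le Ce^{-c(b-a)},\qquad
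\Pr\big(A_k\cap B_k^t\cap(a,b)=\emptyset\mid\beta_k^t=b\big)\le Ce^{-c(b-a)} .
$$

**Lemma 3 (Front Speed).** *There is a constant $v\in(0,1]$ with the following property. If $X(0)$ is a fixed string whose last $1$ below $j$ is at $r$, then $|\mathbb ET_j-(j-r)/v|\le C$ and*

$$
\Pr\big(|T_j-(j-r)/v|\ge u\big)\le C\exp\Big(-\frac{cu^2}{j-r+u}\Big)\qquad(u\ge0).
$$

**Lemma 4 (Bounded Sensitivity).** *For $L\le\infty$, let*

$$
h_\ell(x)=\sum_{t=\ell}^L\mathbb E\big[(-1)^{X_j(t)}\mid X(\ell)=x\big].
$$

*Let $\{x,x'\}$ be a pair for gate $(k,\ell)$ with $k\le j$, and let $r$ be the last $1$ of $x$ below $j$. Then*

$$
|h_\ell(x)-h_\ell(x')|\le Ce^{-c|r-k|}.
$$

*If $L=\infty$ and $x$ vanishes on $[k,j]$, then also $h_\ell(x)-h_\ell(x')\ge4$.*

The next three lemmas concern second moments of the quantum circuit.

**Lemma 5 (Bounded Front Collisions).** *For a padded input, let $\pi_\ell(r)$ be the probability that a measurement of $\rho_\ell$ gives a string with front $r$. Then*

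$$
\sum_{\ell=1}^L\sum_r\mathbb E\,\pi_\ell(r)^2\le C\sqrt L .
$$

**Lemma 6 (Second-Moment Gap).** *On $m\ge2$ qubits, let $\mathbb G_1$ be the unitary group of qubit $1$. For $k\ge2$, let $\mathbb G_k$ be the group of CU gates with control $k-1$ and target $k$. In the representation $(V\otimes\bar V)^{\otimes2}$, let $\Pi_k$ and $\Pi$ project onto the invariants of $\mathbb G_k$ and of $\mathrm U(2^m)$, respectively. Then $\sum_k(1-\Pi_k)\ge c(1-\Pi)$.*

We give the operators on $m$ qubits the inner product $\langle O,O'\rangle=2^{-m}\operatorname{Tr}(O^\dagger O')$.

**Lemma 7 (One-Layer Decoupling).** *Let $V$ be a layer of independent Haar-random CU gates on $m$ qubits. Let $E_i$ be the average of conjugation by its $i$-th gate, and put $N=\sum_i(1-E_i)$ and $\kappa=\sqrt{2/3}$. For a Hermitian $O$ with operator norm at most $1$ and a random state $\rho$ independent of $V$,*

$$
\mathbb E\big(\operatorname{Tr}OV\rho V^\dagger\big)^2\le2\langle O,\kappa^NO\rangle+2\big\|\mathbb E\rho-I/2^m\big\|_1 .
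$$

These lemmas give the main results.

**Theorem 1 (Gradients at Linear Depth).** *There is a constant $C_0$ such that the following holds for all sufficiently large $d$. Take a padded input of weight $p$ and any $L\ge d/v+C_0\sqrt d$. For every layer $1\le\ell\le d/v-C_0\sqrt d$,*

$$
\mathcal G_\ell(F)\ge\frac{cp^2}{\sqrt\ell},\qquad
\sum_{t=1}^L\mathcal G_\ell(f_t)\ge\frac{cp^2}{\sqrt{\ell d}} . \tag{5}
$$

*Moreover, $\operatorname{Var}F\ge cp^2\sqrt d$.*

**Theorem 2 (Matching Variance Bound).** *For every padded input and all $d,L\ge1$,*

$$
\operatorname{Var}F\le C\big(\sqrt d+\max\{L-d/v,\,0\}\big).
$$

**Theorem 3 (Plateau Behind the Front).** *There is a constant $K$ such that, for every input, every site $a$, all integers $s,t\ge1$ and every nonidentity Pauli string $P$ supported in $[a+3s,a+4s]$,*

$$
\mathbb E(\operatorname{Tr}P\rho_t)^2\le Ce^{-cs}+C\Pr(T_{a+1}>t-Ks).
$$

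The theorems have the following implications.

1. *Choice of readout:* Given a large $L$, take the largest $d$ allowed by Theorem 1. Then (5) covers all but the last $O(\sqrt L)$ layers, and $\operatorname{Var}F=\Theta(\sqrt L)$ for fixed $p>0$. The cost is $O(L)$ blank qubits. Normalizing $F$ by $L$ leaves every lower bound inverse-polynomial.
2. *Location of the gradient:* The proof obtains (5) from the $O(\sqrt\ell)$ gates of layer $\ell$ nearest to site $v\ell$. It uses only that qubits $1,\dots,d$ are blank.
3. *Cross-entropy:* The binary cross-entropy $\phi(f_t)$ with a fixed logit scale has $|\phi'|$ bounded away from zero. The second bound in (5) therefore also holds for the sub-model losses $\phi(f_t)$, with a constant depending on that scale.

**Corollary 1 (Dense Inputs).** *For a $p$-dense input and every $L$,*

$$
\mathbb Ef_t^2\le C_pe^{-c_pt},\qquad \mathcal G_\ell(F)\le C_pe^{-c_p\ell},
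$$

*where the positive constants depend only on $p$.*

*Proof.* Take $s=\lfloor\delta t\rfloor$ and $a=d-3s$, with $\delta=1/(K+2/v)$. Except with probability $(1-p)^s$, the initial string has a $1$ in $(a-s,a]$. In that case Lemma 3 gives $T_{a+1}\le2s/v$, except with probability $Ce^{-cs}$. Theorem 3 now proves the first bound.

Along the curve defining $\partial_{g,\nu}$, the output $f_t$ is a trigonometric polynomial with frequencies at most $1$. Parseval's identity and Haar invariance give $\mathbb E(\partial_{g,\nu}f_t)^2\le\mathbb Ef_t^2$. At most $t$ gates of layer $\ell$ affect $f_t$, and none do if $t<\ell$. Hence $\mathcal G_\ell(F)^{1/2}\le\sum_{t\ge\ell}(3t\,\mathbb Ef_t^2)^{1/2}$. ∎

**Corollary 2 (Single Depths, Entropy and IPFD).** *Take a pure padded input of weight $1$.*

1. *For every $t$, $\operatorname{Var}f_t\le C\exp(-c\min\{(t-d/v)^2/d,\ d\})$.*
2. *At depth $t$, some interval of $\lfloor ct\rfloor$ qubits has expected entanglement entropy within $Ce^{-ct}$ of the maximum.*
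3. *For $t<L$, the fidelity $|\langle\psi_L|\psi_t\rangle|^2$ and each of its derivatives $\partial_{g,\nu}$ have second moment at most $Ce^{-cL}$.*

*Proof.* 1) For $t\le d/v$, equation (4) gives $\operatorname{Var}f_t\le\mathbb E(1-f_t)^2\le2\Pr(T_d\le t)$, and Lemma 3 applies. For $t=d/v+u$, use Theorem 3 with $s=\lfloor\delta\min(u,d)\rfloor$, $a=d-3s$ and a small constant $\delta$. By Lemma 3, the probability in that theorem is at most $Ce^{-cu^2/(d+u)}$.

2) Since $T_1=1$, Theorem 3 applies with $a=0$ and $s=\lfloor(t-1)/K\rfloor$, and its last term vanishes. Let $J\subset[3s,4s]$ be an interval of $\lfloor\delta s\rfloor$ qubits. Comparison with the second Rényi entropy bounds its entropy deficit by $\log_2(1+\sum_{P\ne I}(\operatorname{Tr}P\rho_t)^2)$, where $P$ runs over the Pauli strings on $J$. The mean is at most $C4^{\delta s}e^{-cs}$. Take $\delta$ small.

3) Condition on the first $L-1$ layers. Averaging layer $L$ measures its controls and maximally mixes the target of each control found in $|1\rangle$. The mean fidelity is thus at most $\mathbb E2^{-M}$, where $M$ counts the controls of layer $L$ that equal $1$ in $X(L-1)$. Lemma 1(2), with $a=0$ and $m=\lfloor\delta L\rfloor$, bounds this by $Ce^{-cL}$. The fidelity lies in $[0,1]$ and has frequencies at most $2$, so Parseval's identity bounds its derivatives. ∎

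Thus a network of depth $L\approx2d/v$ has a barren plateau if only its final output is used. The same network satisfies (5) under the multi-depth loss, and still does so for large $d$ after the IPFD terms are added.

## VI. Conclusions

At Haar-random initialization, CU gates leave the usual exponential decay in place on dense inputs. On padded inputs, they combine with the multi-depth loss to give almost every layer of a linear-depth network a polynomially large gradient. The mechanism is a moving front, and it operates while blocks of linear size are almost maximally entangled.

The results concern one input state at initialization. They do not establish convergence of training or hardness of classical simulation, and gradients from samples with opposite labels may cancel. For cross-entropy we have bounded the gradients of the individual sub-models, but not the gradient of their sum. We have also not computed $v$ or proved an upper bound matching (5).

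## Appendix

### A. Proof of Lemma 1

Follow a marked $1$ at position $\zeta(\ell)$, starting from $\zeta(0)=a$. When the marked site is the target of a gate whose control is $1$, move the mark to that control. For a fixed path of the mark, the event that this path occurs depends only on the bits $\varepsilon_{k,\ell}$ with $k<\zeta(\ell-1)$. Condition on the path. The other bits remain independent and fair.

Fix $b\ge a$. Let $\varphi_\ell$ be the density of $X(\ell)$ on the window $(\zeta(\ell),b]$ with respect to the uniform law. A site that joins the window has just received a fresh fair bit. Therefore $\varphi_\ell=M_\ell\varphi_{\ell-1}$, where $M_\ell$ is the product of the projections $\Pi_k$, $k\equiv\ell$, of Fact 1 on the current window. Functions are extended to a new site as constants in that coordinate.

For every $\varphi$, the function $M_\ell\varphi$ is fixed by the projections of parity $\ell$ on the next window as well. This is clear if the mark stays. If it moves at layer $\ell+1$, then $\zeta(\ell)+1\equiv\ell$. In that case $M_\ell\varphi$ does not depend on site $\zeta(\ell)+1$, which is the only site whose constraint changes. Facts 1 and 4 now give an absolute $\lambda<1$ such that $M_{\ell+1}M_\ell$ contracts mean-zero functions by $\lambda$ in $L^2$.

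For part 2, take $b=a+m$ and note that $\|\varphi_0\|_2=2^{m/2}$.

For part 1, take $b=a$, so that $\varphi_0=1$. Keep at least half of $\Lambda$, with successive times at least two apart. At each kept time, multiply the density by the indicator of $x_a=0$. If the mark is still at $a$, the probability is zero. Otherwise the indicator has mean $1/2$, and any $\varphi$ supported on it satisfies $(\mathbb E\varphi)^2\le\|\varphi\|_2^2/2$. For two such functions and the evolution $M$ between kept times, Cauchy–Schwarz gives

$$
|\langle\varphi',M\varphi\rangle|\le|\mathbb E\varphi'\,\mathbb E\varphi|+\lambda\|\varphi'-\mathbb E\varphi'\|_2\|\varphi-\mathbb E\varphi\|_2\le\tfrac{1+\lambda}2\|\varphi'\|_2\|\varphi\|_2 .
$$

Iterating this bound and averaging over the path proves part 1. ∎

### B. Proof of Lemma 2

Let $\Lambda$ be a set of layers of parity $k$ in $(a,b)$. Lemma 1(1) gives $\Pr(A_k\cap\Lambda=\emptyset)\le Ce^{-c|\Lambda|}$. Now choose $\Lambda$ at random, including each eligible layer independently with probability $1-z$, for a fixed $z\in(0,1)$. Then

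$$
\mathbb Ez^{|A_k\cap(a,b)|}=\Pr(A_k\cap\Lambda=\emptyset)\le C\,\mathbb Ee^{-c|\Lambda|}\le Ce^{-c_z(b-a)} .
$$

The choice $z=1/2$ proves the first claim.

The same estimate holds for $B_k^t$ given $\beta_k^t=b$, by the Markov property of the backward process. By independence and Lemma 1(1), the probability in the second claim is at most $C\,\mathbb E[e^{-c|B_k^t\cap(a,b)|}\mid\beta_k^t=b]$. Apply the estimate with $z=e^{-c}$. ∎

### C. Proof of Lemma 3

Sites at or above $j$ do not affect $T_j$, so assume that $R(X(0))=r$. Lemma 1(1) gives $\mathbb ET_{r+1}\le C$. For $k>r$, the event $\{T_k=a,\ T_{k+1}>b\}$ forces $\varepsilon_{k,\ell}=0$ for all $\ell\in A_k\cap(a,b)$. Lemma 2 yields

$$
\Pr(T_k=a,\ T_{k+1}>b)\le Ce^{-c(b-a)}\Pr(T_k=a). \tag{6}
$$

In particular, all these arrival times have finite means.

For $r<k\le j$, equation (4) and Lemma 2 give

$$
0\le\Pr(T_j>t)-\Pr(\beta_k^t<T_k)\le C\sum_{w\ge0}e^{-cw}\Pr(\beta_k^t=T_k+w).
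$$

Sum over $t\ge0$, using (2) and the independence of $\beta_k^t$ and $T_k$. This gives

$$
\mathbb ET_j=\mathbb ET_k+\mathbb E\tau_{j-k}+O(1). \tag{7}
$$

For a single initial $1$, equation (7) reads $\mathbb E\tau_{m+m'}=\mathbb E\tau_m+\mathbb E\tau_{m'}+O(1)$. Fekete's lemma, applied to $\mathbb E\tau_m\pm C$, gives $\mathbb E\tau_m=m/v+O(1)$ with $1/v$ finite. Since $\tau_m\ge m$, we have $v\le1$. Taking $k=r+1$ in (7) proves the bound on the mean.

Let $D_\ell$ be the conditional mean of $T_j$ given the first $\ell$ layers. For $\ell<T_j$, the bound just proved gives

$$
D_\ell=\ell+\big(j-R(X(\ell))\big)/v+O(1). \tag{8}
$$

The front moves by at most one site per layer and is at $j-1$ at time $T_j-1$. Hence the martingale $D_\ell$ has increments bounded by $C$. Moreover, $T_j\le t$ holds exactly when $D_t\le t$. Azuma's inequality at time $t$ proves both tail bounds. ∎

### D. Proof of Lemma 4

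Start the process at time $\ell$ and apply (3) at $k$. The set $A_k$ is the same for $x$ and $x'$. The difference of the two expectations at depth $t$ is

$$
2\,\mathbb E\Big[(-1)^{\sum_{i\ge k}Y_i(\ell)x_i}\,\mathbf 1\{\ell\in B_k^t,\ A_k\cap B_k^t\cap(\ell,t]=\emptyset\}\Big].
$$

By Lemma 2, its absolute value is at most $C\sum_{w\ge0}e^{-cw}\Pr(\beta_k^t=\ell+w)$. By (2), the sum over $t$ is at most $C$. This settles the upper bound when $r=k-1$.

If $x$ vanishes on $[k,j]$, the sign is positive and the difference is at least $2\Pr(\beta_k^t=\ell)$. Summing over all $t\ge\ell$ gives the lower bound $4$.

If $r>k$, apply (3) at $r+1$ instead. Each expectation equals $(-1)^{x_j}\Pr(A_{r+1}\cap B_{r+1}^t=\emptyset)$ for its own starting string. When the two processes use the same bits, their sets $A_{r+1}$ agree up to layer $\ell+r-k$. By Lemma 2, the difference is at most

$$
C\sum_{w>r-k}e^{-cw}\Pr(\beta_{r+1}^t=\ell+w).
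$$

Sum over $t$ using (2). ∎

### E. Proof of Lemma 5

Put $j=L+3$, and apply the gates of the first $L+1$ layers one at a time. At each stage, let $\mu$ be the diagonal of the quantum state. Let $H(x)$ be the mean of $T_j$ for the classical process that is at $x$ at this stage. The zero string is isolated, and we set $H(0)=0$. Define $G(u)=\mu\{x:H(x)\le u\}$ and

$$
\Phi(G)=\int G(1-G)\,du=\frac12\sum_{x,\tilde x}\mu(x)\mu(\tilde x)\,|H(x)-H(\tilde x)| .
$$

**One Gate.** Condition on the earlier gates and consider gate $(k,\ell)$. For each pair $y$, let $J_y$ be the interval between its two values of $H$ after the gate. Before the gate, both strings have $H$ equal to the midpoint of $J_y$. Strings outside the pairs keep their mass and their value. Put $w=\sum_ym_y\mathbf 1_{J_y}$.

Let $G$ and $G'$ be the distribution functions before and after the gate, and let $\bar G=\mathbb EG'$. By (1), $\operatorname{Var}G'(u)\le w(u)^2/12$. Therefore

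$$
\mathbb E\Phi(G')\ge\Phi(\bar G)-\frac1{12}\int w^2 .
$$

Placing the whole mass of every pair at its lower endpoint gives the distribution function $\bar G+w/2$. Using the upper endpoints gives $\bar G-w/2$. Since $G$ uses the midpoints, the triangle inequality in the second formula for $\Phi$ gives

$$
\Phi(G)\le\frac{\Phi(\bar G+w/2)+\Phi(\bar G-w/2)}2=\Phi(\bar G)-\frac14\int w^2 .
$$

Combining the two estimates, we obtain

$$
\mathbb E\Phi(G')-\Phi(G)\ge\frac16\int w^2. \tag{9}
$$

**Pairs at the Front.** Let $a_\ell(k)$ be the mass of the strings with $x_{k-1}=1$ and $x_i=0$ for all $i>k$. Every gate of layer $\ell$ preserves this mass. On such strings, the remaining gates of the layer change only sites below $k-1$, independently of $x_k$.

At the end of layer $\ell$, we have $H=\ell+h_\ell$ by (4), where $h_\ell$ is the infinite sum in Lemma 4. That lemma shows that each of these pairs has $|J_y|\ge4$. By (8), all their intervals lie within distance $C$ of $\ell+(j-k)/v$. Cauchy–Schwarz on this bounded interval gives $\int w^2\ge c\,a_\ell(k)^2$.

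**Summation.** By concavity, the expected final value of $\Phi$ is at most its value at the averaged distribution. Take two independent copies $D,\tilde D$ of the martingale in Appendix C, conditioned also on the initial string and set to $0$ on the zero string. Since the increments are bounded,

$$
\mathbb E\Phi_{\rm final}\le\tfrac12\mathbb E|D_{L+1}-\tilde D_{L+1}|\le\Phi_{\rm initial}+\mathbb E|D_{L+1}-D_0|\le\Phi_{\rm initial}+C\sqrt L .
$$

Summing (9) thus gives $\sum_{\ell\le L+1}\sum_k\mathbb Ea_\ell(k)^2\le C\sqrt L$. Finally, $\pi_\ell(r)\le a_\ell(r+1)$ if $r+1\equiv\ell$, and $\pi_\ell(r)\le a_{\ell+1}(r+1)$ otherwise. ∎

### F. Proof of Lemma 6

Fix a vector $z$ and put $e^2=\sum_k\|(1-\Pi_k)z\|^2$. Each element of a group $\mathbb G_k$ moves $z$ by at most $2e$. Since $(1-\mathrm{CNOT}_{k-1\to k})/2\le1-\Pi_k$, Fact 2 places $z$ within $Ce$ of a $\mathbb T$-invariant vector. Each element of $\mathbb T$ therefore moves $z$ by at most $Ce$.

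Call a unitary *short* if it is a product of an absolutely bounded number of elements of these groups. Short unitaries move $z$ by at most $Ce$. We build up their class in four steps.

1. The group $\mathbb T$ contains $\mathrm{CNOT}_{i\to k}$ for all $i<k$. Hence $\sigma_k^x=(\sigma_1^x\,\mathrm{CNOT}_{1\to k})^2$ is short for $k\ge2$.
2. If $g\in\mathbb G_k$ is the controlled version of $U$, then $(g\,\sigma_{k-1}^x)^2$ applies $U$ to qubit $k$. So all single-qubit gates are short. Together with CNOTs, they show that all two-qubit gates are short.
3. A product of CNOTs with a common control lies in $\mathbb T$ once that control is swapped to position $1$. For a common target, use position $m$. Both kinds of product are short.
4. Write a nonidentity Pauli string, up to a phase, as a string of $\sigma^x$ times a string of $\sigma^z$. Conjugation by a product with a common control reduces the first string to at most one qubit. A product with a common target, acting on the other qubits, reduces the remaining $\sigma^z$ string to at most one qubit.

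Every Pauli rotation is thus conjugate to a two-qubit gate by a short unitary, and is itself short. Fact 3 gives $\|(1-\Pi)z\|/8\le Ce$. ∎

### G. Proof of Lemma 7

For one gate, let $n=|1\rangle\langle1|$ act on its control. Split an operator into four orthogonal parts:

- $O_+=nO(1-n)$;
- $O_-=(1-n)On$;
- $O_*$, the part of $nOn$ that is traceless on the target;
- $O_0$, the invariant remainder.

Under conjugation, these parts belong to four inequivalent irreducible representations of $\mathrm U(2)$. Splitting at every gate gives $O=\sum_\omega O_\omega$, where $\omega$ is a word in $\{+,-,*,0\}$. We have $NO_\omega=|\omega|O_\omega$, where $|\omega|$ counts the nonzero letters.

For a unit vector $\psi$, put $u_\omega=V^\dagger O_\omega V\psi$ and $M_\omega=\mathbb Eu_\omega u_\omega^\dagger$. Schur orthogonality gives

$$
\mathbb E\langle\psi|V^\dagger OV|\psi\rangle^2=\sum_\omega\langle\psi|M_\omega|\psi\rangle,\qquad\sum_\omega\operatorname{Tr}M_\omega\le1 .
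$$

Let $\operatorname{Tr}_i$ be the trace over the target of gate $i$. We claim that

$$
M_\omega\le\tfrac23\,I\otimes\operatorname{Tr}_iM_\omega\qquad\text{if }\omega_i\in\{+,*\}. \tag{10}
$$

By linearity, it suffices to prove this with the other gates fixed. If $\omega_i=+$, then $u_\omega=U_i^\dagger w$ for a fixed vector $w$, and equality holds with $1/2$ in place of $2/3$. If $\omega_i=*$, then $u_\omega=\sum_{\nu,\nu'}\mathsf R_{\nu\nu'}\sigma^{\nu'}w_\nu$, with fixed vectors $w_\nu$ and a Haar-random $\mathsf R\in\mathrm{SO}(3)$. Hence

$$
M_\omega=\frac13\sum_{\nu,\nu'}\sigma^{\nu'}w_\nu w_\nu^\dagger\sigma^{\nu'}\le\frac23\,I\otimes\sum_\nu\operatorname{Tr}_iw_\nu w_\nu^\dagger=\frac23\,I\otimes\operatorname{Tr}_iM_\omega .
$$

The inequality comes from adding the identity matrix to the sum over $\nu'$. This proves (10).

Iterating (10) gives $\|M_\omega\|\le\kappa^{|\omega|}\operatorname{Tr}M_\omega$ whenever $\omega$ has at least as many letters $+$ as letters $-$. Exchanging these two letters replaces $O_\omega$ by its adjoint, and leaves $\langle\psi|M_\omega|\psi\rangle$ unchanged. Therefore

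$$
\mathbb E\langle\psi|V^\dagger OV|\psi\rangle^2\le2\langle\psi|Q|\psi\rangle,\qquad
Q=\sum_\omega\kappa^{|\omega|}\,\mathbb EV^\dagger O_\omega^\dagger O_\omega V .
$$

Here $0\le Q\le I$ and $2^{-m}\operatorname{Tr}Q=\langle O,\kappa^NO\rangle$. Convexity extends the bound to mixed states. Averaging over $\rho$ gives the bound $2\operatorname{Tr}(Q\,\mathbb E\rho)$, which implies the lemma. ∎

### H. Completing Proof of Theorem 1

**Positive Influences.** Let $g=(k,\ell)$ with $1\le k\le d$. Before layer $\ell$, the averaged state commutes with $Z_k$, because qubit $k$ is either blank or has just served as a control. Conditioning on $U_g$ therefore amounts to giving $\varepsilon_g$ the mean $q_g=|\langle1|U_g|0\rangle|^2$. By (3) with $j=d$,

$$
\mathbb E[f_t\mid U_g]=\mathbb Ef_t+(1-2q_g)I_g^t,
$$

where

$$
I_g^t=\Pr(A_k\cap B_k^t=\{\ell\})\ge\Pr(T_k=\ell)\Pr(\beta_k^t=\ell). \tag{11}
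$$

The variable $1-2q_g$ is one coordinate of a uniform Bloch vector. Its variance is $1/3$, and $\sum_\nu\mathbb E(\partial_{g,\nu}(1-2q_g))^2=2/3$. Put $I_g=\sum_{t\le L}I_g^t$. Jensen's inequality and the orthogonality of centered functions of different gates give

$$
\mathcal G_\ell(F)\ge\frac23\sum_kI_{k,\ell}^2,\qquad
\mathcal G_\ell(f_t)\ge\frac23\sum_k(I_{k,\ell}^t)^2,\qquad
\operatorname{Var}F\ge\frac13\sum_{k,\ell}I_{k,\ell}^2 . \tag{12}
$$

**Arrivals in Every Layer.** Condition on an initial string with front $0$. Such strings have total probability $p$, and for them $1=T_1<T_2<\cdots$. By (6), the probability that no $T_k$ lies in $(\ell-w,\ell]$ is at most $\sum_{a\le\ell-w}Ce^{-c(\ell-a)}$. Fix an absolute $w$ that makes this at most $1/2$.

Suppose that $T_k=a$ is the first arrival in this interval. This event is determined before layer $a$. With conditional probability at least $2^{-w}$, all the bits $\varepsilon_{k+i,a+i}$ with $0\le i<\ell-a$ equal $1$, and then $T_{k+\ell-a}=\ell$. Hence $\sum_k\Pr(T_k=\ell)\ge2^{-w-1}$.

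Let $S_\ell=\{k\ge1:\ k\equiv\ell,\ |k-v\ell|\le C_1\sqrt\ell\}$. By Lemma 3 and the monotonicity of $T_k$, the indices outside $S_\ell$ contribute at most $Ce^{-cC_1}$. Fix $C_1$ large and remove the conditioning. Then

$$
\sum_{k\in S_\ell}\Pr(T_k=\ell)\ge cp,\qquad\text{so}\qquad
\sum_{k\in S_\ell}\Pr(T_k=\ell)^2\ge\frac{cp^2}{\sqrt\ell}. \tag{13}
$$

**Summing over Depths.** Take $C_0$ large compared with $C_1$. For $\ell\le d/v-C_0\sqrt d$, we then have $S_\ell\subset[1,d]$. For $k\in S_\ell$, Lemma 3 places $\ell+\tau_{d-k}$ within $C_0\sqrt d$ of $d/v$ with probability at least $1/2$. Thus (11) gives

$$
\sum_{|t-d/v|\le C_0\sqrt d}I_{k,\ell}^t\ge\tfrac12\Pr(T_k=\ell).
$$

The other terms of $I_{k,\ell}$ are nonnegative, so (12) and (13) prove the first bound in (5). Cauchy–Schwarz over these $O(\sqrt d)$ depths proves the second. Summing $\ell^{-1/2}$ over the permitted layers proves the variance bound. ∎

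### I. Completing Proof of Theorem 2

Reveal the circuit one layer at a time. The $\ell$-th martingale difference of $F$ is $\operatorname{Tr}(\rho_\ell h_\ell)$ minus its conditional mean. Here $h_\ell$ is the function of Lemma 4 with $j=d$, viewed as a diagonal operator.

Apply the Efron–Stein inequality within layer $\ell$. Its gates commute, so each can be regarded as the last one applied. By (1),

$$
\operatorname{Var}F\le\frac1{12}\sum_{\ell\le L}\sum_{k}\mathbb E\Big(\sum_{y=\{x,x'\}}m_y\,|h_\ell(x)-h_\ell(x')|\Big)^2 .
$$

Only $k\le d$ contribute. A gate preserves the masses of its pairs, so we may evaluate them in the diagonal $\mu_\ell$ of $\rho_\ell$. By Lemma 4, the inner sum is at most $C\sum_x\mu_\ell(x)e^{-c|r(x)-k|}$. Here $r(x)$ is the last $1$ below $d$, and strings without one are omitted.

For strings with $R(x)<d$, we have $r(x)=R(x)$. Young's convolution inequality bounds their contribution to layer $\ell$ by $C\sum_r\mathbb E\pi_\ell(r)^2$.

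For strings with $R(x)\ge d$, the inner sum, added over all $k$, is at most $C\mu_\ell\{R\ge d\}$. Their contribution is therefore at most $C\,\mathbb E\mu_\ell\{R\ge d\}\le C\Pr(T_d\le\ell)$.

The initial front is at or below $0$, so Lemma 3 gives $\Pr(T_d\le d/v-u)\le Ce^{-cu^2/(d+u)}$. Together with Lemma 5, this yields

$$
\operatorname{Var}F\le C\big(\sqrt L+\sqrt d+\max\{L-d/v,0\}\big).
$$

The last two terms absorb $\sqrt L$. ∎

### J. Completing Proof of Theorem 3

We may assume that $s\ge2$ and $t>Ks$. Put $W=(a,a+7s]$. The backward light cone of $P$ through the last $s+2$ layers lies in $W$. Let $O$ be $P$ evolved backwards through the last $s$ layers. Let $V_1$ and $V_2$ consist of the gates inside $W$ in layers $t-s-1$ and $t-s$, respectively. Let $\rho$ be the marginal of $\rho_{t-s-2}$ on $W$. These four objects are independent.

**The State.** The matrix $\mathbb E\rho$ is diagonal. Apply Lemma 1(2) at the stopping time $T_{a+1}$. For a sufficiently large $K$,

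$$
\eta:=\|\mathbb E\rho-I/2^{7s}\|_1\le2\Pr(T_{a+1}>t-Ks)+Ce^{-s}. \tag{14}
$$

**The Observable.** Let $\Gamma=\mathbb E|O\rangle\langle O|$, a positive operator of trace $1$ on the space of operators on $W$. In the last $s$ layers, replace the gates with target $a+1$ by Haar-random gates on that qubit alone. This leaves $O$ unchanged. Lemma 6 and Fact 4 show that $\Gamma$ is exponentially close, in Hilbert–Schmidt norm, to its value for a Haar-random unitary on $W$. That value is the uniform mixture of the nonidentity Pauli strings. Hence, for an absolute $c_1>0$,

$$
\|\Gamma\|_2\le Ce^{-cs}+(4^{7s}-1)^{-1/2}\le Ce^{-c_1s}. \tag{15}
$$

**The Two Middle Layers.** Divide $W$ into blocks, each covered by $b\ge2$ consecutive gates of $V_2$. There are $m\le4s/b$ blocks and at most $2b+1$ leftover qubits. Apply Lemma 7 to the layer $V_1$ and the observable $V_2^\dagger OV_2$. Deleting from $N$ the gates that are not inside a block can only increase $\kappa^N$. The average over $V_2$ then factorizes, giving

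$$
\mathbb E(\operatorname{Tr}P\rho_t)^2\le2\operatorname{Tr}(\mathsf K\Gamma)+2\eta,\qquad\mathsf K=\mathsf K_b^{\otimes m}\otimes I . \tag{16}
$$

Here $0\le\mathsf K_b\le I$ is defined on one block by $\langle O',\mathsf K_bO'\rangle=\mathbb E\langle V_2^\dagger O'V_2,\ \kappa^N(V_2^\dagger O'V_2)\rangle$.

We claim that the eigenvalue $1$ of $\mathsf K_b$ has multiplicity at most $8b+8$. Label the qubits of the block $1,\dots,2b$. Write $n_i=|1\rangle\langle1|_i$, and let $M_i$ denote an arbitrary operator on qubit $i$.

Suppose that $\mathsf K_bO'=O'$. By continuity, for every $V_2$ the operator $V_2^\dagger O'V_2$ commutes with all $n_{2i}M_{2i+1}$, $i<b$. Thus $O'$ commutes with these operators, and also with

$$
V_2n_{2i}V_2^\dagger-n_{2i}=n_{2i-1}(UnU^\dagger-n)_{2i}\qquad\text{for all }U .
$$

The latter operators generate every $n_{2i-1}M_{2i}$. Hence $O'$ commutes with $n_{k-1}M_k$ for $2\le k\le2b-1$. For $i<k-1$, we have

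$$
n_iM_k=n_i(n_{k-1}M_k)+(n_i\sigma^x_{k-1})(n_{k-1}M_k)(n_i\sigma^x_{k-1}).
$$

By induction, $O'$ commutes with $n_iM_k$ for all $i<k\le2b-1$.

For each $i\le2b-2$, it follows that $O'$ preserves the span of the strings whose first $1$ is at $i$, and acts there only on qubit $2b$. On the remaining subspace, it acts only on the last two qubits. The multiplicity is therefore at most $4(2b-2)+16=8b+8$.

**Conclusion.** Fix $b$ so large that $(4/b)\ln(8b+9)\le c_1/2$. By the claim, we can then fix an integer $q$ with $\operatorname{Tr}\mathsf K_b^q\le8b+9$. This gives $\operatorname{Tr}\mathsf K^q\le Ce^{c_1s/2}$. Consequently, at most $Ce^{c_1s}$ eigenvalues of $\mathsf K$ exceed $e^{-c_1s/(2q)}$.

Split $\mathsf K$ at this threshold. Use $\operatorname{Tr}\Gamma=1$ for the lower part, and Cauchy–Schwarz with (15) for the upper part:

$$
\operatorname{Tr}(\mathsf K\Gamma)\le e^{-c_1s/(2q)}+Ce^{c_1s/2}\|\Gamma\|_2\le Ce^{-cs}.
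$$

Substituting this and (14) into (16) proves the theorem. ∎
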